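\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[round,authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\hphi}{\hat{\bm{\phi}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\dto}{\xrightarrow{d}}

\begin{document}

\title{\Large A Short Proof of a Corrected Limit Theorem for\\ Boosting in Vector Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of \citet{huang2022} states that the least-squares boosting estimator of a vector autoregression, stopped at a fixed step, is asymptotically normal around a constant with a Kronecker-product covariance. We show that this statement is false and give a short proof of a corrected version. Along a given selection path, the Kronecker form holds around a random center, and normality around the constant holds with a different, explicit covariance. Both limits apply to the path chosen by the data when the population selection rule has no ties. This condition holds for almost every coefficient matrix and cannot be dropped. The proof uses one exact recursion, one telescoping sum and the martingale central limit theorem.
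\end{abstract}

\section{Introduction}\label{sec:intro}

A vector autoregression (VAR) with $d$ variables and $p$ lags has $pd^2$ coefficients, so it is often estimated by a method that selects regressors. One such method is least-squares boosting (LS-Boost), due to \citet{friedman2001} and applied to VARs by \citet{lutz2006}. \citet{huang2022} attaches a $p$-value to each boosted coefficient. The basis is Theorem 1 of that paper: for a stationary VAR whose i.i.d.\ errors have four moments, the estimated coefficient block of a selected variable $j$ at step $k$ is said to satisfy
\begin{equation}\label{eq:claim}
\sqrt{T}\,\vc\big(\hphi^{(k)}_{(j)}-c^{(k)}_{(j)}\big)\dto N\big(0,\ \Omega^{(k)}\otimes Q^{(k)}_{(j)}\big),
\end{equation}
with constant matrices $c^{(k)}_{(j)}$, $\Omega^{(k)}$ and $Q^{(k)}_{(j)}$ of sizes $p\times d$, $d\times d$ and $p\times p$.

Our aim is a simple proof of this result. \emph{We do not prove \eqref{eq:claim} as stated, because it is false.} It fails for every choice of the constants in a Gaussian VAR with two variables and one boosting step. The original argument has two gaps. It discards the $o_p(1)$ term in its equation (S.4) before multiplying by $\sqrt T$, although that term is in general of order $T^{-1/2}$. It also treats the selected variables as nonrandom. We prove the statement that results when both gaps are repaired.

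The simplification comes from comparing each boosting step with the same step in the population. The population normal equations turn the difference into a linear recursion with no remainder. There is then no need to multiply out products of $T\times T$ hat matrices, as the original argument does, or to differentiate the estimator. The same calculation covers both algorithms in \citet{huang2022}.

Several ingredients are borrowed. Population versions of boosting are used in the consistency proofs of \citet{buhlmann2006} and \citet{lutz2006}. For a single misspecified regression, it is well known that random regressors add a first-order term to the variance; see \citet{white1980} and \citet{buja2019}. Our recursion carries their decomposition through the boosting steps. Writing a sample moment as a martingale plus a telescoping sum goes back to \citet{gordin1969} and \citet{phillips1992}. Among related inference methods, \citet{rugamer2020} treat boosting conditionally on selection, with fixed regressors and normal errors. \citet{gregory2026} study least angle regression around a population path without ties. We know of no earlier correction of \eqref{eq:claim}.

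Section~\ref{sec:alg} sets up the algorithms. Section~\ref{sec:asym} derives the recursion and states the corrected theorem and the counterexamples. Section~\ref{sec:fixedT} treats the fixed-$T$ bounds, Section~\ref{sec:disc} discusses $p$-values, and Section~\ref{sec:concl} concludes. The supplement completes the proofs.

\section{The two LS-Boost algorithms in moment form}\label{sec:alg}

Let $y_t=\phi_1y_{t-1}+\cdots+\phi_py_{t-p}+u_t$ be a $d\times1$ process. Collect the lags, ordered by variable, in the $pd\times1$ vector $x_t$, so that $y_t=\bphi'x_t+u_t$ with $\bphi$ of size $pd\times d$. Stacking $t=1,\dots,T$ gives $\Y=\X\bphi+\bu$. Put
\[
S=\X'\X/T,\qquad W=\X'\bu/T .
\]
The regressors are partitioned into groups. In LS-Boost1 a group consists of the $p$ lags of one variable, and in LS-Boost2 it is a single regressor. For a matrix $M$ with $pd$ rows, $M_{(j)}$ denotes the rows in group $j$. Let $\hat G_j$ be the $pd\times pd$ matrix whose $j$th diagonal block is the inverse of the $j$th diagonal block of $S$ and whose other entries are zero. Then
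\begin{equation}\label{eq:G}
\hat G_jSM=M\ \text{ if $M$ vanishes outside group $j$},\qquad
\hat G_jM=0\ \text{ if } M_{(j)}=0 .
\end{equation}

Fix a learning rate $\nu\in(0,1]$, start from $\hphi^{(0)}=0$, and write
\[
\hat r^{(l)}=\X'(\Y-\X\hphi^{(l)})/T=W+S(\bphi-\hphi^{(l)}).
\]
For $l=1,\dots,k$, both algorithms proceed as follows.
\begin{enumerate}
\item[] \textit{Step 1}. Choose a group $j_l$ that maximizes $\hat q^{(l)}_j=\tr\big(\hat r^{(l-1)\prime}\hat G_j\hat r^{(l-1)}\big)$.
\item[] \textit{Step 2}. Set $\hphi^{(l)}=\hphi^{(l-1)}+\nu\hat G_{j_l}\hat r^{(l-1)}$.
\end{enumerate}
This is the usual selection rule, since regressing the current residuals on group $j$ lowers their sum of squares by $T\hat q_j^{(l)}$. We call any sequence $J=(j_1,\dots,j_k)$ of groups a \emph{path}. Step 2 can be run along any given path. The path chosen by Step 1 is denoted by $\hat J$.

\section{The asymptotic distribution}\label{sec:asym}

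\subsection{An exact recursion and the limit theorem when $k$ is fixed}

We keep $d$, $p$ and $k$ fixed and let $T\to\infty$.

\begin{assumption}\label{a:stat}
$y_t$ is the stationary solution of a stable VAR, that is, $\det(I-\phi_1z-\cdots-\phi_pz^p)\neq0$ for $|z|\le1$. The diagonal blocks of $\Gamma=E(x_tx_t')$ are invertible.
\end{assumption}

\begin{assumption}\label{a:err}
The $u_t$ are i.i.d.\ with mean zero, covariance $\Omega$ and finite fourth moments.
\end{assumption}

These are the assumptions of \citet{huang2022}, with two conventions made explicit. Stationarity has its usual causal meaning, which the original argument also uses. If a diagonal block of $\Gamma$ were singular, the algorithm would almost surely be undefined.

Fix a path $J$. Define $G_j$ from $\Gamma$ as $\hat G_j$ is defined from $S$, and run Step 2 in the population:
\[
c^{(0)}=0,\qquad r^{(l)}=\Gamma(\bphi-c^{(l)}),\qquad \beta^{(l)}=G_{j_l}r^{(l-1)},\qquad c^{(l)}=c^{(l-1)}+\nu\beta^{(l)} .
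\]
The part of $\bphi$ that the regression at step $l$ leaves unexplained is
\[
\delta^{(l)}=\bphi-c^{(l-1)}-\beta^{(l)} .
\]
By construction, $\beta^{(l)}$ vanishes outside group $j_l$, and the normal equations $(\Gamma\delta^{(l)})_{(j_l)}=0$ hold. So \eqref{eq:G} gives $\hat G_{j_l}S\beta^{(l)}=\beta^{(l)}$ and $\hat G_{j_l}\Gamma\delta^{(l)}=0$. With $\Delta^{(l)}=\hphi^{(l)}-c^{(l)}$, it follows that
\begin{align*}
\hat G_{j_l}\hat r^{(l-1)}
&=\hat G_{j_l}\big[W+S(\beta^{(l)}+\delta^{(l)}-\Delta^{(l-1)})\big]\\
&=\beta^{(l)}+\hat G_{j_l}\big[W+(S-\Gamma)\delta^{(l)}\big]-\hat G_{j_l}S\Delta^{(l-1)} .
\end{align*}
Subtracting the population update from the sample update therefore gives
\begin{equation}\label{eq:rec}
\Delta^{(l)}=(I-\nu\hat G_{j_l}S)\Delta^{(l-1)}+\nu\hat G_{j_l}\big[W+(S-\Gamma)\delta^{(l)}\big],\qquad \Delta^{(0)}=0 .
\end{equation}
Put
\[
\hat K_l=\nu(I-\nu\hat G_{j_k}S)\cdots(I-\nu\hat G_{j_{l+1}}S)\hat G_{j_l},\qquad \hat L=\hat K_1+\cdots+\hat K_k,
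\]
where $\hat K_k=\nu\hat G_{j_k}$. The solution of \eqref{eq:rec} is
\begin{equation}\label{eq:exact}
\hphi^{(k)}-c^{(k)}=\hat LW+\sum_{l=1}^k\hat K_l(S-\Gamma)\delta^{(l)} .
\end{equation}
Step 2 is itself a recursion of the form \eqref{eq:rec}, with $W+S\bphi$ in the bracket. Hence we also have
\begin{equation}\label{eq:exact2}
\hphi^{(k)}-\bar c^{(k)}=\hat LW,\qquad\text{where }\ \bar c^{(k)}=\hat LS\bphi .
\end{equation}
The random matrix $\bar c^{(k)}$ is the estimate that the same path would produce from the noise-free response $\X\bphi$.

Let $K_l$ and $L$ be defined like $\hat K_l$ and $\hat L$, with $\Gamma$ in place of $S$. Write the VAR in companion form as $x_{t+1}=Fx_t+v_t$, where $v_t$ has $u_t$ in the first-lag positions and zeros elsewhere. Stability means that $F$ has spectral radius below one. Define the linear map $\R(M)=\sum_{h\ge0}F^hM(F')^h$ and
\begin{align}
\eta_t&=Fx_tv_t'+v_tx_t'F'+v_tv_t'-E(v_tv_t'),\nonumber\\
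m_t&=Lx_tu_t'+\sum_{l=1}^kK_l\R(\eta_t)\delta^{(l)} .\label{eq:m}
\end{align}
Finally, call $J$ \emph{greedy} if, for every $l\le k$, the group $j_l$ maximizes the population criterion $q_j^{(l)}=\tr(r^{(l-1)\prime}G_jr^{(l-1)})$. A greedy path always exists.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:stat} and \ref{a:err} hold, and consider either algorithm.
\begin{enumerate}
\item[(i)] Along every given path, for every group $j$,
\begin{align}
\sqrt T\,\vc\big(\hphi^{(k)}_{(j)}-\bar c^{(k)}_{(j)}\big)&\dto N\big(0,\ \Omega\otimes Q^{(k)}_{(j)}\big), & Q^{(k)}_{(j)}&=L_{(j)}\Gamma (L_{(j)})',\label{eq:lim1}\\
\sqrt T\,\vc\big(\hphi^{(k)}_{(j)}-c^{(k)}_{(j)}\big)&\dto N\big(0,\ V^{(k)}_{(j)}\big), & V^{(k)}_{(j)}&=\Var\big(\vc\,(m_t)_{(j)}\big).\label{eq:lim2}
\end{align}
\item[(ii)] The selected path $\hat J$ is greedy with probability tending to one. If the greedy path is unique, \eqref{eq:lim1} and \eqref{eq:lim2} hold for the LS-Boost estimator itself, with the constants of that path.
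\end{enumerate}
\end{theorem}

\begin{remark}
The matrix $\tilde{\mathbf A}^{(k)}_j$ of \citet{huang2022} is $\hat L_{(j)}\X'/T$. Thus $c^{(k)}=L\Gamma\bphi$ and $Q^{(k)}_{(j)}$ are the constants in equations (S.5) and (S.10) of that paper. The term discarded there is $\bar c^{(k)}-c^{(k)}$, which is the sum in \eqref{eq:exact}. In effect, \eqref{eq:claim} combines the center of \eqref{eq:lim2} with the covariance of \eqref{eq:lim1}. The two limits agree when every $\delta^{(l)}$ is zero, as for LS-Boost1 with $d=1$.
\end{remark}

\begin{remark}
Suppose that groups are single regressors, as in LS-Boost2 or when $p=1$, and that the greedy path is unique. Then \eqref{eq:lim2} has the form \eqref{eq:claim}, with $V^{(k)}_{(j)}$ as the first factor and $1$ as the second. The constants are in general not those of \citet{huang2022}.
\end{remark}

The uniqueness condition in part (ii) excludes only a null set.

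\begin{proposition}\label{prop:generic}
Let $\Omega$ be positive definite and $0<\nu<1$. For Lebesgue-almost every stable $\bphi$, the greedy path is unique for every $k$.
\end{proposition}

\subsection{Why the corrections are necessary}

One family of examples shows that neither the change of covariance nor the uniqueness condition can be omitted.

\begin{proposition}\label{prop:counter}
Let $y_{1t}=ay_{1,t-1}+u_{1t}$ and $y_{2t}=by_{2,t-1}+u_{2t}$, with $u_t$ i.i.d.\ $N(0,I_2)$. Take one step of LS-Boost1 with $p$ lags.
\begin{enumerate}
\item[(i)] Let $0<b<a<1$ and $p=2$. The greedy path is unique and selects variable 1, but \eqref{eq:claim} fails for every choice of constants.
\item[(ii)] Let $0<b<a<1$ and $p=1$. The coefficient of $y_{1,t-1}$ in the second equation is zero in both $\bphi$ and $c^{(1)}$. Its $t$-statistic, computed with the standard error of \citet{huang2022}, converges to $N\big(0,(1+ab)/(1-ab)\big)$.
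\item[(iii)] Let $a=b=0$ and $p=1$. Then $\sqrt T$ times the selected block has a limit that is not normal. The same is true conditionally on which variable is selected.
\end{enumerate}
\end{proposition}

The factor in part (ii) is that of \citet{bartlett1935} for the correlation of two independent autoregressions. With $a=0.9$ and $b=0.8$, a nominal $5\%$ test rejects a true null with limiting probability $2\{1-\Phi(1.96\sqrt{7/43})\}\approx0.43$.

\section{Convergence of LS-Boost1 when $T$ is fixed}\label{sec:fixedT}

The second theorem of \citet{huang2022} adapts the bounds of \citet{freund2017} to a VAR. For completeness we include a direct proof. It is the standard argument for greedy descent, and we claim no novelty for it; compare \citet{karimi2016} and \citet{schulte2025}.

Let $\X_j$ hold the columns of group $j$, normalized as in \citet{huang2022} so that $\X_j'\X_j=I_p$. Let $\lambda$ be the smallest nonzero eigenvalue of $\X'\X$, let $\hphi_{\rm LS}$ be any least-squares solution, and let $\|\cdot\|$ be the Frobenius norm.

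\begin{theorem}\label{thm:fixedT}
Put $\gamma=1-\nu(2-\nu)\lambda/d$. For every $k$ there is a least-squares solution $\hphi^{(k)}_{\rm LS}$ such that
\[
\sqrt\lambda\,\big\|\hphi^{(k)}-\hphi^{(k)}_{\rm LS}\big\|\le\big\|\X\hphi^{(k)}-\X\hphi_{\rm LS}\big\|\le\gamma^{k/2}\big\|\X\hphi_{\rm LS}\big\| .
\]
\end{theorem}

The original rate has $4d$ in place of $d$, which is weaker. The original coefficient bound is printed with the square of our factor $\|\X\hphi_{\rm LS}\|/\sqrt\lambda$. This appears to be a misprint, since its proof ends with the unsquared factor.

\section{Discussion of the $p$-values}\label{sec:disc}

\textit{What the original standard errors measure}. They estimate $\Omega^{(k)}$ by the covariance of the step-$k$ residuals, whose limit is $\Omega+(\bphi-c^{(k)})'\Gamma(\bphi-c^{(k)})\succeq\Omega$. Suppose the greedy path is unique. By \eqref{eq:lim1}, the resulting intervals are asymptotically valid, and possibly conservative, for the random target $\bar c^{(k)}$. By Proposition~\ref{prop:counter}(ii), they are not valid in general for the constant $c^{(k)}$.

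\textit{Standard errors for the constant target}. Since $V^{(k)}_{(j)}$ is the variance of a single term $m_t$, no long-run variance has to be estimated. Compute $\hat m_t$ from \eqref{eq:m} along $\hat J$, replacing $\bphi$, $u_t$, $\Omega$ and $\Gamma$ by $\hphi_{\rm LS}$, its residuals, their covariance and $S$. Let $\hat V$ be the average over $t$ of the outer products of $\vc\,(\hat m_t)_{(j)}$.

\begin{corollary}\label{cor:se}
Let Assumptions~\ref{a:stat} and \ref{a:err} hold, let $\Omega$ be positive definite, and let the greedy path be unique. Then $\hat V\to V^{(k)}_{(j)}$ in probability. Consequently, for each entry of $\hphi^{(k)}_{(j)}$ with positive limiting variance, the $t$-statistic centered at the corresponding entry of $c^{(k)}_{(j)}$ is asymptotically $N(0,1)$.
\end{corollary}

\textit{Dimension}. Like \eqref{eq:claim}, our limits are for fixed $d$. The estimator $\hat V$ needs $T>pd$, and we make no claim about inference when $d$ grows with $T$.

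\section{Conclusions}\label{sec:concl}

At a fixed step, the error of LS-Boost is the sum of the two terms in \eqref{eq:exact}. The first comes from the innovations and has a Kronecker covariance. The second comes from the sampling variation of the regressors, is in general of the same order, and is missing from \eqref{eq:claim}. Once both are kept, asymptotic normality follows from a single martingale central limit theorem. Inference under population ties or in growing dimension is not addressed here.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\section*{Supplementary Material: Proofs}

We use the following theorem of \citet{billingsley1961}, extended to vectors by the Cram\'er--Wold device. If $\xi_t$ is a stationary, ergodic, square-integrable martingale difference sequence, then $T^{-1/2}\sum_{t=1}^T\xi_t\dto N(0,E\xi_1\xi_1')$.

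\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) By stability, $x_t=\sum_{h\ge0}F^hv_{t-1-h}$. Hence $(x_t,u_t)$ is stationary and ergodic with finite fourth moments, and $u_t$ is independent of the past errors, which determine $x_t$. It follows that $(x_tu_t',\eta_t)$ is a stationary, ergodic, square-integrable martingale difference sequence.

Multiplying the companion equation by its transpose and subtracting expectations gives
\[
x_{t+1}x_{t+1}'-\Gamma=F(x_tx_t'-\Gamma)F'+\eta_t .
\]
Average over $t=1,\dots,T$ and use $\R(M-FMF')=M$ with $M=S-\Gamma$. This yields
\begin{equation}\label{eq:tele}
S-\Gamma=\frac1T\sum_{t=1}^T\R(\eta_t)+\frac1T\R\big(x_1x_1'-x_{T+1}x_{T+1}'\big).
\end{equation}
The last term is $O(1/T)$ in $L^2$. So $S-\Gamma$ and $W=T^{-1}\sum_tx_tu_t'$ are $O_p(T^{-1/2})$. In particular, $\hat G_j$ exists with probability tending to one, and $\hat K_l\to K_l$ in probability. The identities \eqref{eq:exact2} and \eqref{eq:exact} become
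\begin{align*}
\sqrt T(\hphi^{(k)}-\bar c^{(k)})&=T^{-1/2}\sum_{t=1}^TLx_tu_t'+o_p(1),\\
\sqrt T(\hphi^{(k)}-c^{(k)})&=T^{-1/2}\sum_{t=1}^Tm_t+o_p(1).
\end{align*}
Billingsley's theorem applies to both sums. The second gives \eqref{eq:lim2}. The first gives \eqref{eq:lim1}, because $\vc(L_{(j)}x_tu_t')=u_t\otimes L_{(j)}x_t$ has covariance $\Omega\otimes Q^{(k)}_{(j)}$.

(ii) Let $J$ be a path that is not greedy, so that $q_i^{(l)}>q_{j_l}^{(l)}$ for some step $l$ and group $i$. Along $J$, each $\hat q^{(l)}_j$ is a continuous function of $(S,W)$ near $(\Gamma,0)$, where its value is $q_j^{(l)}$. Hence $\hat q_i^{(l)}>\hat q_{j_l}^{(l)}$ with probability tending to one, and on this event $\hat J\neq J$. There are finitely many paths, so $\hat J$ is greedy with probability tending to one. If the greedy path is unique, the LS-Boost estimator coincides with the estimator along that path with probability tending to one, and (i) applies.
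\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}

\begin{proof}
Fix a path, a step $l$ and two groups $i\ne j$. There are countably many such choices, so it suffices to show that $q_i^{(l)}-q_j^{(l)}$ vanishes only on a null set. This difference is a rational function of $\bphi$ on the open set of stable coefficients, because $\vc\Gamma=(I-F\otimes F)^{-1}\vc E(v_tv_t')$. It therefore suffices to show that it is not identically zero.

The population update gives $r^{(l-1)}=P(\Gamma)\bphi$, where
\[
P(\Gamma)=\Gamma(I-\nu G_{j_{l-1}}\Gamma)\cdots(I-\nu G_{j_1}\Gamma).
\]
At $\bphi=0$ we have $\Gamma=\Gamma_0=\Omega\otimes I_p$, which is invertible. Each $G_{j_s}\Gamma$ is idempotent and $\nu<1$, so $P(\Gamma_0)$ is invertible. Choose $\theta$ such that $P(\Gamma_0)\theta$ is nonzero and vanishes outside group $i$. The matrix $\bphi=\varepsilon\theta$ is stable for small $\varepsilon$. As $\varepsilon\to0$, the ratio $q_i^{(l)}/\varepsilon^2$ has a positive limit, while $q_j^{(l)}/\varepsilon^2\to0$.
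\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
First let $0<b<a<1$ and $p\in\{1,2\}$. The two series are independent, with variances $\sigma_1^2=1/(1-a^2)$ and $\sigma_2^2=1/(1-b^2)$. Thus $q_1^{(1)}=a^2\sigma_1^2>b^2\sigma_2^2=q_2^{(1)}$, and the unique greedy path selects variable 1.

Let $x_{1t}$ hold the $p$ lags of $y_{1t}$, and let $\Gamma_1$ and $S_1$ be its population and sample second-moment matrices. The population regression of $y_t$ on $x_{1t}$ has residual $(u_{1t},y_{2t})'$. Along the greedy path, therefore,
\[
\sqrt T\big(\hphi^{(1)}_{(1)}-c^{(1)}_{(1)}\big)=\nu S_1^{-1}\,T^{-1/2}\sum_{t=1}^Tx_{1t}\,(u_{1t},\,y_{2t}) .
\]
By \eqref{eq:tele}, the normalized sum differs from a normalized martingale by a term that tends to zero in $L^2$. The covariance of its normal limit is thus the limit of its covariances. For the first column this limit is $\Gamma_1$. For the second column, by independence, it is the matrix $\Lambda$ with entries
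\[
\Lambda_{rs}=\sigma_1^2\sigma_2^2\sum_{h\in\mathbb Z}a^{|h+r-s|}b^{|h|}
=\frac{\sigma_1^2\sigma_2^2}{1-ab}\times\begin{cases}1+ab,&r=s,\\ a+b,&|r-s|=1.\end{cases}
\]
The diagonal blocks of $V^{(1)}_{(1)}$ are then $\nu^2\Gamma_1^{-1}$ and $\nu^2\Gamma_1^{-1}\Lambda\Gamma_1^{-1}$.

(i) Tightness forces the center in \eqref{eq:claim} to be $c^{(1)}_{(1)}$, and so the covariance must be $V^{(1)}_{(1)}$. The diagonal blocks of a Kronecker product are proportional. Hence $\Lambda$ would be a multiple of $\Gamma_1=\sigma_1^2\left(\begin{smallmatrix}1&a\\a&1\end{smallmatrix}\right)$. This requires $a+b=a(1+ab)$, that is, $b(1-a^2)=0$, which is false.

(ii) For $p=1$, the limiting variance of the coefficient in question is
\[
\frac{\nu^2\Lambda_{11}}{\sigma_1^4}=\frac{\nu^2\sigma_2^2}{\sigma_1^2}\cdot\frac{1+ab}{1-ab}.
\]
The variance estimate of \citet{huang2022} is $\nu^2/S_1$ times the mean squared step-one residual of the second equation. It converges to $\nu^2\sigma_2^2/\sigma_1^2$, and the claim follows.

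(iii) Now $\bphi=0$, $S\to I_2$ and $\sqrt TW\dto Z$, where the rows of $Z$ are independent $N(0,I_2)$ vectors. Step 1 maximizes $\|W_{(j)}\|^2/S_{jj}$. By the continuous mapping theorem, $\sqrt T$ times the selected block converges to $\nu Z^*$, where $Z^*$ is the longer row of $Z$. By symmetry, the limit is the same conditionally on either choice. The law of $Z^*$ is symmetric about zero, and
\[
P(\|Z^*\|\le\rho)=(1-e^{-\rho^2/2})^2=O(\rho^4)\quad\text{as }\rho\to0 .
\]
A centered normal law on $\mathbb R^2$, degenerate or not, gives this ball probability at least a positive multiple of $\rho^2$ for small $\rho$. So $Z^*$ is not normal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixedT}}

\begin{proof}
Let $D_l=\X(\hphi_{\rm LS}-\hphi^{(l)})$. The normal equations give $T\hat r^{(l)}=\X'D_l$. So step $l$ maximizes $\|\X_j'D_{l-1}\|$ over $j$, and $D_l=(I-\nu\X_{j_l}\X_{j_l}')D_{l-1}$. The columns of $D_{l-1}$ lie in the column space of $\X$, which gives
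\[
\|\X_{j_l}'D_{l-1}\|^2\ge\|\X'D_{l-1}\|^2/d\ge\lambda\|D_{l-1}\|^2/d .
\]
Since $\X_{j_l}\X_{j_l}'$ is an orthogonal projection,
\[
\|D_l\|^2=\|D_{l-1}\|^2-\nu(2-\nu)\|\X_{j_l}'D_{l-1}\|^2\le\gamma\|D_{l-1}\|^2 .
\]
Iterating from $D_0=\X\hphi_{\rm LS}$ proves the second inequality. For the first, take $\hphi^{(k)}_{\rm LS}=\hphi^{(k)}+\X^+D_k$, where $\X^+$ is the Moore--Penrose inverse. This matrix has the least-squares fitted values, and $\|\X^+D_k\|\le\|D_k\|/\sqrt\lambda$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:se}}

\begin{proof}
By Theorem~\ref{thm:main}(ii), we may work along the greedy path. Let $w_t$ list $1$ and all products of two entries of $(x_t',y_t')$. Substituting $u_t=y_t-\bphi'x_t$ in \eqref{eq:m} gives $\vc\,(m_t)_{(j)}=\Psi w_t$, where the matrix $\Psi$ is a continuous function of $(\bphi,\Omega,\Gamma)$ near the true value. As $\Omega$ is positive definite, so is $\Gamma$, and the ergodic theorem shows that the three plug-in estimators are consistent. Hence $\hat\Psi\to\Psi$. Because $E\|w_t\|^2<\infty$, the ergodic theorem also gives
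\[
\hat V=\hat\Psi\Big(\frac1T\sum_{t=1}^Tw_tw_t'\Big)\hat\Psi'\to\Psi E(w_tw_t')\Psi'=V^{(k)}_{(j)}
\]
in probability. The statement about $t$-statistics follows from \eqref{eq:lim2} and Slutsky's theorem.
\end{proof}

\end{document}
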